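\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Gradient Descent Optimizes Infinite-Depth ReLU Implicit Networks with Square-Root Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit networks compute their features by solving an equilibrium equation, so one weight matrix serves infinitely many layers. Such a network of width $m$ has more than $m^2$ parameters, yet the known guarantees for training ReLU implicit networks on $N$ samples require $m\ge N$. This paper shows that $m=O(\sqrt N)$ is enough. For any distinct unit inputs, we give a label-independent initialization of width $6\lceil\sqrt N\rceil+8$ from which, after rescaling, gradient flow (GF) and gradient descent (GD) reach zero loss at a linear rate. The equilibrium equation remains well-posed along the way. We prove the same for mirrored and rescaled Gaussian weights, with any contraction factor below one. For well-separated inputs in general position in $\R^d$, the width needed is then $O(\min\{\sqrt N,N/d\}+\log N)$. The first term is optimal up to a constant factor, for every training algorithm.
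\end{abstract}

\section{Introduction}
An implicit network \cite{bai,elghaoui} replaces a stack of layers by the fixed point of a single layer. A convergence proof for such a model has two tasks: to show that the loss decreases, and to show that the fixed point continues to exist while the weights move. Kawaguchi \cite{kawaguchi} did this for linear activations, and Gao et al.\ \cite{gao21} for ReLU networks with a skip connection and width quadratic in the sample size $N$. Gao and Gao \cite{gao22} removed the skip connection and proved that linear width suffices when the initialization is multiplied by a large scalar. Later work \cite{ling,truong} treats unscaled Gaussian weights at cubic width. To our knowledge, linear width is still the smallest for which convergence has been proved.

The analyses in \cite{gao22,ling,truong} need the $N\times m$ matrix of equilibrium features to have rank $N$, so they cannot go below $m=N$. At that width the network has more than $N^2$ parameters for $N$ constraints. A narrower network must rely on the gradients of the hidden weights. These involve the ReLU activation pattern of an equilibrium, which is discontinuous and depends on all the weights at once.

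\textbf{Main contribution.} We keep the model, the loss and the algorithms of \cite{gao22}, and reduce the width from $N$ to the order of $\sqrt N$. Width $6\lceil\sqrt N\rceil+8$ suffices for arbitrary distinct inputs (Theorem~\ref{thm:main}(a)). For random weights drawn without looking at the data, it suffices that
\[
m\ \ge\ \frac{C}{\Delta}\Big(\min\Big\{\sqrt N,\frac N\kappa\Big\}+\log\frac N\delta\Big),
\]
where the inputs are $\Delta$-separated, any $\kappa$ of them are linearly independent, and $\delta$ is the failure probability (Theorem~\ref{thm:main}(b)). For typical data this means $O(N)$ parameters, with no logarithmic loss, while fewer than $N$ parameters cannot suffice (Proposition~\ref{prop:lower}). For a random perturbation of the identity initialization of \cite{gao22}, we also prove polynomial bounds on the scale, step size and rate (Theorem~\ref{thm:rate}). Like the linear-width result of \cite{gao22}, all these guarantees use a large initial scale.

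\section{Preliminaries on Implicit Networks}
\textbf{Notation}: We write $\norm\cdot$ for the Euclidean and operator norms, $\odot$ for the entrywise product, $\one$ for the all-ones vector, $\one_P$ for the indicator of a set $P$, and $e_i$ for a coordinate vector. For a matrix $J$ with $N$ rows, $\sigma_{\min}(J):=\lambda_{\min}(JJ^T)^{1/2}$. The indices $i,j\in[N]:=\{1,\dots,N\}$ refer to samples, and $t,l$ to neurons. ``Null'' and ``almost every'' refer to Lebesgue measure.

The rows $x_1,\dots,x_N$ of $X\in\R^{N\times d}$ are distinct unit vectors, $N\ge2$, and $y\in\R^N$ is arbitrary. Let $\Delta:=\min_{i\ne j}\norm{x_i-x_j}$, and let $\kappa\in[N]$ be the largest integer such that any $\kappa$ inputs are linearly independent. The parameters are $\theta=(W,A,b)\in\R^{d\times m}\times\R^{m\times m}\times\R^m$, regarded as one Euclidean vector, and $w_t$ is the $t$-th column of $W$. With $\sigma(u)=\max\{u,0\}$ and a fixed scalar $\gamma>0$, the model of \cite{gao22} is
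\begin{equation}\label{eq:model}
Z=\sigma(\gamma ZA+\Phi),\qquad \Phi=\sigma(XW),\qquad \hat y=Zb,\qquad L(\theta)=\tfrac12\norm{\hat y-y}^2 .
\end{equation}
Row by row, $z_i=\sigma(p_i)$ with $p_i:=\gamma A^Tz_i+\phi_i$ and $\phi_i:=\sigma(W^Tx_i)$. The \emph{pattern} $\pi(\theta)$ is the collection of diagonal matrices $D_i,E_i$ with diagonal entries
\[
D_{it}:=1\{p_{it}>0\},\qquad E_{it}:=1\{w_t^Tx_i>0\}.
\]
The \emph{margin} is $\mu(\theta):=\min_{i,t}\min\{|p_{it}|,|w_t^Tx_i|\}$.

\section{Well-Posedness of the Equilibrium and Its Gradients}
We begin with the usual contraction estimates (cf.\ \cite{gao21,gao22}). Proofs not given in the text are in the appendix.

\begin{lemma}\label{lem:forward}
Suppose $\gamma\norm A\le1-1/q$ for some $q\ge1$. Then the equilibrium exists and is unique, and
\[
\norm{z_i}\le q\norm{W^Tx_i},\qquad \norm{z_i-z_j}\le q\norm{W^T(x_i-x_j)} .
\]
If $\theta'$ is another parameter with $\gamma\norm{A'}<1$, then
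\[
\norm{z_i-z_i'}\le\norm{p_i-p_i'}\le q\big(\gamma\norm{z_i'}\norm{A-A'}+\norm{W-W'}\big).
\]
Existence and uniqueness persist if the equations of some neurons $t$ are replaced by $z_{it}=0$ or by $z_{it}=|\gamma(A^Tz_i)_t|$.
\end{lemma}

To describe the gradients, we treat the pattern and the weights as separate variables. For any collection $\pi=(D_i,E_i)_{i\in[N]}$ of diagonal $0/1$ matrices, let $z_i^\pi(\theta)$ and $u_i^\pi(\theta)$ solve the linear systems
\begin{equation}\label{eq:frozen}
z_i^\pi=D_i\big(\gamma A^Tz_i^\pi+E_iW^Tx_i\big),\qquad u_i^\pi=D_i\big(b+\gamma Au_i^\pi\big).
\end{equation}
Let $J^\pi(\theta)$ be the matrix whose $i$-th row is the vectorization of
\begin{equation}\label{eq:jac}
\big(\,x_i(E_iu_i^\pi)^T,\ \ \gamma z_i^\pi(u_i^\pi)^T,\ \ z_i^\pi\,\big).
\end{equation}
These are rational functions of $\theta$. They are defined whenever $\det(I-\gamma D_iA)\neq0$ for all $i$, \emph{even if $\pi$ is not the pattern of $\theta$}. When $\pi=\pi(\theta)$ we drop the superscript.

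\begin{lemma}\label{lem:gradient}
\begin{enumerate}[label=(\roman*)]
\item The Jacobian of $\theta\mapsto(b^Tz_i^\pi(\theta))_{i\in[N]}$ is $J^\pi(\theta)$.
\item If $\gamma\norm A<1$, then $z_i=z_i^{\pi(\theta)}(\theta)$. If also $\mu(\theta)>0$, then $\hat y$ is smooth near $\theta$ and $\nabla L=J^T(\hat y-y)$.
\item The set of $\theta$ with $\gamma\norm A<1$, all $z_i\ne0$, and $\mu(\theta)=0$ is null.
\end{enumerate}
\end{lemma}

\section{Main results}
We first give an initial condition under which GF and GD converge. This part adapts the lazy-training argument of \cite{chizat,oymak19} to the model \eqref{eq:model}. We then state our main theorem, which says that the condition can be met at square-root width.

Suppose $\gamma\norm{A(0)}\le\gamma_0<1$, and put $\alpha_0:=\sigma_{\min}(J(\theta(0)))$, $\mu_0:=\mu(\theta(0))$,
\[
q:=\frac2{1-\gamma_0},\qquad \nu:=\max\{1,\gamma\norm{W(0)},\gamma\norm{b(0)}\},\qquad M:=15q^3\nu^2\sqrt N .
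\]
The initial condition is
\begin{equation}\label{eq:IC}
\alpha_0\min\{\alpha_0,\mu_0,\gamma^{-1}\}>25M\norm{\hat y(0)-y}.
\end{equation}

\subsection{Continuous time: gradient flow}
\begin{theorem}\label{thm:GF}
Under \eqref{eq:IC}, the flow $d\theta/ds=-\nabla L(\theta)$ exists for all $s\ge0$, and
\begin{enumerate}[label=(\roman*)]
\item $\gamma\norm{A(s)}\le(1+\gamma_0)/2$ and $\mu(\theta(s))>0$,
\item $\sigma_{\min}(J(\theta(s)))\ge4\alpha_0/5$,
\item $L(\theta(s))\le e^{-\alpha_0^2s}L(\theta(0))$.
\end{enumerate}
\end{theorem}
By (i), the equilibrium stays well-posed and the trajectory never meets a point where the loss fails to be differentiable.

\subsection{Discrete time: gradient descent}
\begin{theorem}\label{thm:GD}
Assume \eqref{eq:IC} and $0<\eta\le1/(3\norm{J(\theta(0))}^2)$. Then the iterates $\theta(k+1)=\theta(k)-\eta\nabla L(\theta(k))$ converge, and for all $k\ge0$,
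\begin{enumerate}[label=(\roman*)]
\item $\gamma\norm{A(k)}\le(1+\gamma_0)/2$ and $\mu(\theta(k))>0$,
\item $\sigma_{\min}(J(\theta(k)))\ge4\alpha_0/5$,
\item $L(\theta(k))\le(1-\eta\alpha_0^2/4)^kL(\theta(0))$.
\end{enumerate}
\end{theorem}

\subsection{Convergence at square-root width}
In \cite{gao22}, the choice $b(0)=0$ makes the initial prediction vanish at every scale. It also forces $J$ to have rank at most $m$. We instead cancel the prediction by mirroring, as in \cite{chizat,bombari}. Let $m=2n$. A \emph{seed} is a parameter $\bar\theta=(\bar W,\bar A,\bar b)$ of the network of width $n$ with $\gamma=1$. For $\beta>1$, set
\begin{equation}\label{eq:init}
W(0)=\beta\,[\bar W,\ \bar W],\qquad A(0)=\beta\begin{bmatrix}\bar A&0\\0&\bar A\end{bmatrix},\qquad b(0)=\beta\begin{bmatrix}\bar b\\-\bar b\end{bmatrix},\qquad \gamma=\frac1\beta .
\end{equation}
All entries of $W$, $A$ and $b$ are then trained, without constraints and with a common step size.

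\begin{theorem}\label{thm:main}
For every $\gamma_0\in(0,1)$ there is a constant $C=C(\gamma_0)$ such that the following holds in each of the two cases below. For every $y\in\R^N$ and all sufficiently large $\beta$, the initialization \eqref{eq:init} satisfies \eqref{eq:IC}. Hence GF and GD converge to zero loss at a linear rate.
\begin{enumerate}[label=(\alph*)]
\item \emph{Arbitrary inputs.} The width satisfies $m\ge6\lceil\sqrt N\rceil+8$, and the seed is almost any point of a nonempty open set that depends only on $X$, $m$ and $\gamma_0$.
\item \emph{Random weights.} The three parts of the seed are independent, $\bar W$ has i.i.d.\ $\mathcal N(0,1)$ entries, and $\bar A$ and $\bar b$ have densities. Moreover $\norm{\bar A}\le\gamma_0$ almost surely, and the law of $\bar A$ is invariant under changing the sign of any column. The conclusion then holds with probability at least $1-\delta$, for $\delta\in(0,1)$, provided
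\begin{equation}\label{eq:width}
m\ge\frac C\Delta\Big(\min\Big\{\sqrt N,\frac N\kappa\Big\}+\log\frac N\delta\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Part (b) covers i.i.d.\ entries $\bar A_{lt}\sim\mathcal N(0,\rho^2/n)$ for any fixed $\rho\in(0,1/2)$. Indeed, the event $\norm{\bar A}\le\gamma_0:=\rho+1/2$ fails with probability $e^{-\Omega(n)}$ \cite{vershynin}, and conditioning on it preserves the other hypotheses.

For comparison, $\sigma_{\min}(Z(0))>0$ in \cite{gao22} already requires distinct inputs, so (a) adds no assumption on normalized data. For Gaussian $W(0)$, the width under which \cite{gao22} guarantees $\sigma_{\min}(Z(0))>0$ is $\tilde\Omega(N/\lambda_*)$, where
\[
\lambda_*:=\lambda_{\min}\big(\E_{w\sim\mathcal N(0,I_d)}[\sigma(Xw)\sigma(Xw)^T]\big).
\]
Testing this matrix on $e_i-e_j$ gives $\lambda_*\le\Delta^2/2$. For fixed $\delta$, the width \eqref{eq:width} is therefore $O(\sqrt{N/\lambda_*})$ on every data set, the square root of the earlier requirement.

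\section{Satisfiability of the initial condition}\label{sec:init}
Write $\bar J$ and $\bar\mu$ for the Jacobian and margin of a seed, and $\bar\alpha:=\sigma_{\min}(\bar J)$. Call the seed \emph{admissible} if $\norm{\bar A}\le\gamma_0$, $\bar\mu>0$ and $\bar\alpha>0$.

\begin{lemma}\label{lem:mirror}
For an admissible seed, the constant $M$ of the initialization \eqref{eq:init} does not depend on $\beta$, and \eqref{eq:IC} holds whenever
\[
\beta^2>\frac{25M\norm y}{\bar\alpha\min\{\bar\alpha,\bar\mu,1\}} .
\]
In that case GD with $\eta\le1/(12\beta^2\norm{\bar J}^2)$ satisfies $L(\theta(k))\le(1-\eta\beta^2\bar\alpha^2/4)^kL(\theta(0))$.
\end{lemma}

It remains to find admissible seeds of small width.

\subsection{Arbitrary inputs: width $m=O(\sqrt N)$ suffices}
\begin{lemma}\label{lem:explicit}
If $n\ge3\lceil\sqrt N\rceil+4$, there is a nonempty open set of seeds, almost all of which are admissible.
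\end{lemma}
The proof sorts the inputs along a line and cuts them into $\sqrt N$ groups, following the memorization constructions of \cite{huang,yun}. Lemmas~\ref{lem:mirror} and~\ref{lem:explicit} prove Theorem~\ref{thm:main}(a).

\subsection{Random initialization: $O(N)$ parameters suffice}
For $n\ge8$, fix a partition of $[n]$ into blocks $T_1,T_2,T_3$, each of size at least $n/4$. Call a pattern \emph{$h$-separated} if
\begin{enumerate}[label=(S\arabic*)]
\item for all $i\ne j$, each of $T_1$ and $T_2$ contains at least $h$ neurons with $D_{it}\ne D_{jt}$;
\item for all $i$, the block $T_3$ contains at least $h$ neurons with $D_{it}E_{it}=1$.
\end{enumerate}
This property involves only two samples at a time. The central step of the paper is that it nevertheless forces all $N$ gradients to be linearly independent.

\begin{lemma}\label{lem:rank}
Let $\gamma=1$ and let $\pi$ be $h$-separated, with $h\ge\min\{2\lceil\sqrt N\rceil,\,2N/\kappa\}$. Then $J^\pi(\theta)$ has rank $N$ for almost every $\theta$.
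\end{lemma}

Since $J^\pi$ is rational, it is enough to exhibit one $\theta$ of full rank, and this $\theta$ need not produce the pattern $\pi$. In an implicit layer any neuron can feed any other. We use that freedom to wire the frozen gates $D_{it}$ into a decision tree that splits the samples into small groups.

\begin{lemma}\label{lem:sep}
There is $c=c(\gamma_0)>0$ such that the pattern of the random seed in Theorem~\ref{thm:main}(b) is $\lfloor c\Delta n\rfloor$-separated with probability at least $1-3N^2e^{-c\Delta n}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $C$ so large that $h=\lfloor c\Delta n\rfloor$ meets the hypothesis of Lemma~\ref{lem:rank} and $3N^2e^{-c\Delta n}\le\delta$. There are finitely many $h$-separated patterns, so the union of their exceptional sets in Lemma~\ref{lem:rank} is null. The seed has a density. Hence it almost surely avoids this union and the null set of Lemma~\ref{lem:gradient}(iii). With probability at least $1-\delta$ its own pattern is $h$-separated, and then $\bar\alpha>0$. By (S2) all $z_i\neq0$, so $\bar\mu>0$ as well. Now apply Lemma~\ref{lem:mirror}.
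\end{proof}

\subsection{Polynomial scale and rate at width $m=\tilde O(\sqrt N/\lambda_*)$}
The preceding arguments show that $\bar\alpha>0$ but do not bound it below. An explicit bound is available when $\bar A$ is a small perturbation of $I/2$.

\begin{theorem}\label{thm:rate}
There are absolute constants $C,c,c'>0$ such that the following holds. Let $\lambda_*>0$, $\delta\in(0,1)$, $\ell:=\log(N/(\delta\lambda_*))$ and $n\ge C\sqrt N\,\ell^3/\lambda_*$. Let $\bar W$ and $G\in\R^{n\times n}$ have independent $\mathcal N(0,1)$ entries, and take
\[
\bar A=\tfrac12I+\rho G,\qquad \rho=\frac{\delta}{1200Nn^{5/2}},\qquad \bar b=\one .
\]
With probability at least $1-\delta$, for every $y$ and every $\beta^2\ge C\delta^{-2}N^{5/2}n^{7/2}(n+d)(1+\norm y)$, GD started at \eqref{eq:init} with $\eta=c/(\beta^2Nn^2)$ stays well-posed and satisfies
\[
L(\theta(k))\le\Big(1-\frac{c'}{N}\Big(\frac{\lambda_*}{\ell}\Big)^{3/2}\Big)^kL(\theta(0)).
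\]
\end{theorem}

\subsection{The width is optimal}
The matching lower bound is the familiar parameter count (see, e.g., \cite{madden}).

\begin{proposition}\label{prop:lower}
If $m(m+d+1)<N$, and in particular if $m<\frac14\min\{\sqrt N,N/d\}$, then $\inf\{L(\theta):\gamma\norm A<1\}>0$ for almost every $y$.
\end{proposition}
\begin{proof}
For each $\pi$, the functions $b^Tz_i^\pi$ are $N$ rational functions of fewer than $N$ variables, so they satisfy a nonzero polynomial relation. By Lemma~\ref{lem:gradient}(ii), all attainable predictions lie in the union of finitely many such zero sets. This union is closed and null.
\end{proof}

For example, let the inputs be independent and uniform on the sphere, with $8\log(N^2/\delta)\le d\le N/\log(N/\delta)$. Then $\kappa=d$ almost surely. Since $\Pp(x_i^Tx_j\ge1/2)\le e^{-d/8}$, we also have $\Delta\ge1$ with probability at least $1-\delta$. The logarithm in \eqref{eq:width} is at most the other term. In this whole range, the width needed to fit arbitrary labels by GD is therefore $\Theta(\min\{\sqrt N,N/d\})$.

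\section{Related works}
For feed-forward ReLU networks, Nguyen \cite{nguyen} proved convergence at linear width by the last-layer argument that \cite{gao22} extends. That $O(\sqrt N)$ neurons can \emph{represent} arbitrary labels is known for sigmoid \cite{huang}, ReLU \cite{yun} and general analytic activations \cite{madden}. The closest optimization result is that of Bombari, Amani and Mondelli \cite{bombari}, who train feed-forward networks with $\omega(N\log^8N)$ parameters from a mirrored and rescaled initialization. They assume a smooth activation, i.i.d.\ inputs and widths $O(d)$. Theorem~\ref{thm:main} concerns ReLU, tied weights and deterministic inputs, and loses no logarithmic factor. Studying the generic rank of the Jacobian for a fixed pattern is an idea used by Soudry and Carmon \cite{soudry} and by Karhadkar et al.\ \cite{karhadkar}. The theorem for deep networks in \cite{karhadkar} counts patterns and requires a layer of width at least $N$.

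For implicit networks, besides \cite{kawaguchi,gao21,gao22}, the paper \cite{gao22b} treats training of the implicit layer alone. Ling et al.\ \cite{ling} study a model with linear input injection at width $\tilde\Omega(N^3)$, up to dependence on a kernel eigenvalue, and Truong \cite{truong} extends this to other activations. Those two results apply to Gaussian weights that are neither mirrored nor rescaled, a setting that our theorems do not cover.

\section{Conclusion}
ReLU implicit networks of width $O(\sqrt N)$ can be trained to zero loss by GF and GD at a linear rate. For well-separated inputs in general position and random weights, the required width matches the parameter count up to a constant factor and an additive logarithm. The constant $C(\gamma_0)$ produced by our proof is very large, and all our guarantees are in the lazy regime. Two questions remain open: whether the rate in Theorem~\ref{thm:main}(b) is polynomial, as it is in Theorem~\ref{thm:rate}, and whether sublinear width suffices without rescaling.

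\appendix
\section{Appendix}
We use two standard facts.
\begin{itemize}
\item \emph{Gaussian norms} \cite{vershynin}. A standard Gaussian vector in $\R^n$ has norm at most $2\sqrt n$, and a standard Gaussian $d\times n$ matrix has norm at most $\sqrt d+2\sqrt n$, each with probability at least $1-e^{-n/2}$.
\item \emph{Matrix Chernoff bound} \cite{tropp}. Let $Y_t$ be independent $N\times N$ matrices with $0\preceq Y_t\preceq\tau I$ and $\sum_t\E Y_t\succeq\omega I$. Then $\sum_tY_t\succeq(\omega/2)I$ with probability at least $1-Ne^{-\omega/(8\tau)}$.
\end{itemize}
From Section~\ref{app:explicit} on we work with the seed, so $\gamma=1$ and we omit the bars on the weights.

\subsection{Proof of Lemma~\ref{lem:forward}}
In the original and the modified systems, the right-hand side of the $t$-th equation is a $1$-Lipschitz function of $\gamma(A^Tz_i)_t$. Each system is thus a contraction and has a unique solution. The bounds follow by rearranging
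\begin{align*}
\norm{z_i}&\le(1-1/q)\norm{z_i}+\norm{W^Tx_i},\\
\norm{z_i-z_j}&\le(1-1/q)\norm{z_i-z_j}+\norm{W^T(x_i-x_j)},\\
\norm{p_i-p_i'}&\le(1-1/q)\norm{z_i-z_i'}+\gamma\norm{A-A'}\norm{z_i'}+\norm{W-W'},
\end{align*}
and using $\norm{z_i-z_i'}\le\norm{p_i-p_i'}$. \qed

\subsection{Proof of Lemma~\ref{lem:gradient}}
(i) Differentiating \eqref{eq:frozen} gives
\[
dz_i^\pi=(I-\gamma D_iA^T)^{-1}D_i(\gamma\,dA^Tz_i^\pi+E_i\,dW^Tx_i).
\]
Since $D_i(I-\gamma AD_i)^{-1}b=(I-\gamma D_iA)^{-1}D_ib=u_i^\pi$, we obtain
\[
d(b^Tz_i^\pi)=x_i^T\,dW\,E_iu_i^\pi+\gamma(z_i^\pi)^T\,dA\,u_i^\pi+(z_i^\pi)^Tdb ,
\]
which is \eqref{eq:jac}.

(ii) We have $z_i=D_ip_i$ and $\phi_i=E_iW^Tx_i$, so $z_i$ solves the first system in \eqref{eq:frozen}, which is nonsingular. If $\mu(\theta)>0$, the pattern is locally constant by Lemma~\ref{lem:forward}, and (i) applies.

(iii) The sets $\{w_t^Tx_i=0\}$ are null. If $p_{it}=0$, then $D_{it}=0$. Fix $\pi,i,t$ with $D_{it}=0$. Then $z_i^\pi$ does not depend on the $t$-th column of $A$. When $z_i^\pi\ne0$, the equation $\gamma(A^Tz_i^\pi)_t+E_{it}w_t^Tx_i=0$ confines that column to a hyperplane. Fubini's theorem and a finite union over $\pi,i,t$ finish the proof. \qed

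\subsection{Proof of Theorems~\ref{thm:GF} and~\ref{thm:GD}}
Let $r:=\hat y-y$, and let $\mathcal B$ be the closed ball about $\theta(0)$ of radius $R:=\min\{\alpha_0,\mu_0,\gamma^{-1}\}/(5M)$. Condition \eqref{eq:IC} says that $5\norm{r(0)}/\alpha_0<R$.

\emph{Estimates on $\mathcal B$.} Since $\gamma R\le1/q$, on $\mathcal B$ we have $\gamma\norm A\le1-1/q=(1+\gamma_0)/2$ and $\gamma\norm W,\gamma\norm b\le2\nu$. Hence $\gamma\norm{z_i},\gamma\norm{u_i}\le2q\nu$. By Lemma~\ref{lem:forward}, $p_i$ and $z_i$ are $3q^2\nu$-Lipschitz on $\mathcal B$. As $3q^2\nu R<\mu_0$, the pattern is constant and the margin is positive on $\mathcal B$. The second system in \eqref{eq:frozen} now gives
\[
\norm{u_i-u_i'}\le q\big(\norm{b-b'}+\gamma\norm{u_i'}\norm{A-A'}\big),
\]
so $u_i$ is also $3q^2\nu$-Lipschitz. Each row \eqref{eq:jac} is therefore Lipschitz with constant $(2+4q\nu)3q^2\nu\le15q^3\nu^2$. Thus on $\mathcal B$,
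\begin{equation}\label{eq:ball}
\norm{J(\theta)-J(\theta(0))}\le MR\le\alpha_0/5,\qquad \sigma_{\min}(J(\theta))\ge4\alpha_0/5 .
\end{equation}
So (i) and (ii) of both theorems hold as long as the trajectory stays in $\mathcal B$.

\emph{Gradient flow.} While $\theta\in\mathcal B$ and $r\ne0$,
\[
\frac d{ds}\norm r=-\frac{\norm{J^Tr}^2}{\norm r}\le-\frac45\alpha_0\Big\|\frac{d\theta}{ds}\Big\| .
\]
The path has length at most $5\norm{r(0)}/(4\alpha_0)<R$, so it stays in $\mathcal B$ and exists for all time. Finally, $dL/ds=-\norm{J^Tr}^2\le-\alpha_0^2L$.

\emph{Gradient descent.} We prove by induction that
\begin{equation}\label{eq:ind}
\sum_{k'<k}\norm{\theta(k'+1)-\theta(k')}+\frac5{\alpha_0}\norm{r(k)}\le\frac5{\alpha_0}\norm{r(0)} .
\end{equation}
Assume this for $k$, and let $v:=J(\theta(k))^Tr(k)$. By \eqref{eq:ball} and the bound on $\eta$, we have $\norm v\ge\frac45\alpha_0\norm{r(k)}$ and $\eta\norm v\le5\norm{r(k)}/\alpha_0$. Hence $\theta(k+1)\in\mathcal B$. Let $\tilde J$ be the average of $J$ over the segment from $\theta(k)$ to $\theta(k+1)$, so that $r(k+1)=r(k)-\eta\tilde Jv$. By \eqref{eq:ball},
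\[
\langle\tilde J^Tr(k),v\rangle\ge\norm v^2-\tfrac25\alpha_0\norm{r(k)}\norm v\ge\tfrac12\norm v^2,\qquad \eta\norm{\tilde J}^2\le\tfrac13\big(\tfrac65\big)^2\le\tfrac12 .
\]
It follows that
\[
\norm{r(k+1)}^2\le\norm{r(k)}^2-\tfrac\eta2\norm v^2\le(1-\eta\alpha_0^2/4)\norm{r(k)}^2 ,
\]
which gives (iii). If $r(k)=0$ the iteration is stationary. Otherwise the first inequality gives
\[
\norm{r(k)}-\norm{r(k+1)}\ge\frac{\eta\norm v^2}{4\norm{r(k)}}\ge\frac{\alpha_0}5\eta\norm v ,
\]
which proves \eqref{eq:ind} for $k+1$. The path has finite length, so the iterates converge. \qed

\subsection{Proof of Lemma~\ref{lem:mirror}}
By homogeneity and uniqueness, at $\theta(0)$ we have $z_i=\beta(\bar z_i,\bar z_i)$ and $u_i=\beta(\bar u_i,-\bar u_i)$. Hence $\hat y(0)=0$, $\mu_0=\beta\bar\mu$, $\gamma\norm{A(0)}\le\gamma_0$, and $\nu=\max\{1,\sqrt2\norm{\bar W},\sqrt2\norm{\bar b}\}$. By \eqref{eq:jac}, the columns of $J(\theta(0))$ are those of $\beta\bar J$, each repeated two or four times up to sign. Thus $\alpha_0\ge\beta\bar\alpha$ and $\norm{J(\theta(0))}\le2\beta\norm{\bar J}$. Substitute these into \eqref{eq:IC} and Theorem~\ref{thm:GD}. \qed

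\subsection{Proof of Lemma~\ref{lem:explicit}}\label{app:explicit}
Let $r:=\lceil\sqrt N\rceil$. Choose $a\in\R^d$ with $c_i:=|a^Tx_i|>0$ for all $i$. The vectors $x_i/c_i$ are distinct, so there is $a'$ for which the numbers $\xi_i:=a'^Tx_i/c_i$ are distinct. Sort the samples by $\xi_i$ and cut them into at most $r$ consecutive groups of size at most $r$. We build a parameter $\theta_*$ with three layers of neurons. All weights not mentioned are zero.

The first layer has four neurons, with $w_t=\pm a,\pm a'$. Both $c_i$ and $c_i\xi_i$ are fixed linear combinations of their outputs.

The second layer is fed by the first and has two neurons per group. Their outputs are $c_i\sigma(\xi_i-\tau)$, for two distinct knots $\tau$ in the gap immediately to the left of the group. Combinations of these two functions $\sigma(\cdot-\tau)$ vanish on earlier groups and give any affine function on this group. Working from left to right, we see that the second layer spans all vectors $(c_if(\xi_i))_i$ with $f$ affine on each group separately.

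The third layer is fed by the second and has $r$ neurons, each with $b_t=1$. Choose the preactivation of the $k$-th one to be negative on the first $k-1$ samples of every group and positive on the others. This is possible by the previous paragraph. Finally, multiply $A$ by a small positive number so that $\norm A<\gamma_0$. This only multiplies each layer by a positive factor.

For $t$ in the third layer, $u_{it}=D_{it}$. Consider the columns $(z_{il}u_{it})_i$ of $J$ with $l$ in the second layer and $t$ in the third. For each group and each $k$, their span contains the vector equal to $c_i$ on the samples of that group in positions $k,k+1,\dots$ and to zero elsewhere. These vectors span $\R^N$.

The same columns are continuous at $\theta_*$. Indeed, $z_i$ and $p_i$ are continuous, and $p_{it}(\theta_*)\ne0$ in the third layer. Moreover, in $u_{it}=D_{it}(b_t+(Au_i)_t)$, the $t$-th row of $A$ vanishes at $\theta_*$ and $u_i$ is locally bounded. So on a neighborhood of $\theta_*$, $J$ has rank $N$, $\norm A<\gamma_0$, and all $z_i\ne0$. Lemma~\ref{lem:gradient}(iii) completes the proof. \qed

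\subsection{Proof of Lemma~\ref{lem:rank}}
We first construct the decision tree.

\begin{lemma}\label{lem:tree}
Let $S$ be a nonempty finite set and $\chi_1,\dots,\chi_K\in\{0,1\}^S$. Suppose that for any distinct $i,j\in S$, at least $h$ indices $t$ satisfy $\chi_t(i)\ne\chi_t(j)$. Let $r\ge1$ be an integer with $hr\ge2|S|$. Then there are reals $c_t,c_{tl}$ and a partition of $S$ into cells of size at most $r$ such that the vectors
\[
v_t:=\chi_t\odot\Big(c_t\one+\sum_{l<t}c_{tl}v_l\Big),\qquad t=1,\dots,K,
\]
satisfy $\one_P\in\spn(\one,v_1,\dots,v_K)$ for every cell $P$.
\end{lemma}

\begin{proof}
For $P\subseteq S$, let $a_t(P)$ be the smaller of the numbers of zeros and of ones of $\chi_t$ on $P$. It is monotone in $P$. Start with the partition $\{S\}$. At step $t$, if no cell has size greater than $r$, put $v_t=0$. Otherwise choose, among such cells, one that maximizes $a_t(P)$. Put $v_t=\chi_t\odot\one_P$ and split $P$ according to $\chi_t$, discarding an empty part. By induction, after step $t$ all cell indicators lie in $\spn(\one,v_1,\dots,v_t)$. In particular, each $v_t$ has the required form.

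Consider the potential $\sum_P\max\{|P|-r/2,0\}$. It is nonnegative and initially less than $|S|$. Splitting a cell $P$ with $|P|>r$ at step $t$ lowers it by exactly $\min\{a_t(P),r/2\}$, because the larger part has size greater than $r/2$.

Suppose a final cell $P_*$ has size $p>r$, and write $a_t:=a_t(P_*)\le p/2$. At step $t$ the cell containing $P_*$ was a candidate. So the potential fell by at least $\min\{a_t,r/2\}\ge ra_t/p$. Counting the pairs in $P_*$ that each $\chi_t$ distinguishes gives
\[
(p-1)\sum_ta_t\ \ge\ \sum_ta_t(p-a_t)\ \ge\ h\,\frac{p(p-1)}2 .
\]
The total decrease is thus at least $hr/2\ge|S|$, a contradiction.
\end{proof}

Now fix the pattern $\pi$, let $\chi_t:=(D_{it})_i$, and let $z_i,u_i$ denote the solutions of \eqref{eq:frozen}. In coordinates,
\begin{equation}\label{eq:coord}
z_{it}=D_{it}\Big(\sum_lA_{lt}z_{il}+E_{it}w_t^Tx_i\Big),\qquad u_{it}=D_{it}\Big(b_t+\sum_lA_{tl}u_{il}\Big).
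\end{equation}
The function $\det(J^\pi(J^\pi)^T)$ is rational, so it suffices to find one $\theta$ at which it is defined and nonzero. Note that \eqref{eq:coord} is uniquely solvable whenever the directed graph of $A$ is acyclic. Weights not mentioned below are zero.

\emph{The backward tree.} Let $r$ be an integer with $hr\ge2N$. By (S1), Lemma~\ref{lem:tree} applies to $S=[N]$ and $(\chi_t)_{t\in T_1}$. Set $b_t=c_t$ and $A_{tl}=c_{tl}$ for $l<t$ in $T_1$. The rows of $A$ indexed by $T_1$ will have no other nonzero entries. By \eqref{eq:coord}, $u_{it}=v_t(i)$ for $t\in T_1$. We obtain a partition $\mathcal P$ of $[N]$ into cells of size at most $r$, whose indicators lie in $\spn(\one,v_t:t\in T_1)$.

\emph{Case 1: $h\ge2\lceil\sqrt N\rceil$.} Build the backward tree with $r=\lceil\sqrt N\rceil\le N$. Put $T:=T_2\cup T_3$, and keep $A$ block diagonal with respect to $T_1$ and $T$. The vectors $z_i[T]:=(z_{il})_{l\in T}$ are then rational functions of $(w_l)_{l\in T}$ and the $T\times T$ block of $A$. We claim that these weights can be chosen so that any $r$ of the vectors $z_i[T]$ are linearly independent.

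First fix one set $S\subseteq[N]$ of size $r$. By (S2), each
\[
\psi_i:=\sum_{l\in T_3}D_{il}E_{il}\,w_l^Tx_i
\]
is a nonzero linear form in $(w_l)_{l\in T_3}$. Choose these weights so that all $\psi_i\neq0$. Since $h\ge2|S|$, Lemma~\ref{lem:tree} applies, with cells of size one, to the restrictions of $(\chi_t)_{t\in T_2}$ to $S$. Call its output $c_t',c_{tl}',v_t'$. For $t\in T_2$, set $A_{lt}=c_t'$ for all $l\in T_3$, and $A_{lt}=c_{tl}'$ for $l<t$ in $T_2$. For $i\in S$, induction in \eqref{eq:coord} gives
\[
\sum_{l\in T_3}z_{il}=\psi_i,\qquad z_{it}=\psi_i\,v_t'(i)\quad(t\in T_2).
\]
Since $\one$ and the $v_t'$ span $\R^S$, the matrix $(z_{il})_{i\in S,l\in T}$ has rank $r$. Thus the Gram determinant of $(z_i[T])_{i\in S}$ is a nonzero rational function. There are finitely many $S$. So at almost every choice of the weights in $T$, all these determinants are nonzero and all systems \eqref{eq:frozen} are nonsingular. This proves the claim.

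Fix such weights. For $l\in T$ and $t\in T_1$, the columns of $J^\pi$ belonging to $b_l$ and $A_{lt}$ are $(z_{il})_i$ and $(z_{il}v_t(i))_i$. The column space therefore contains $(z_{il}\one_P(i))_i$ for all $l\in T$ and $P\in\mathcal P$. By the claim, for each $P$ these vectors span all vectors supported on $P$. Hence $J^\pi$ has rank $N$.

\emph{Case 2: $h\kappa\ge2N$.} Build the backward tree with $r=\kappa$. We process the neurons of $T_3$ one at a time. We maintain a set $R$, initially $[N]$, such that the columns of $J^\pi$ used so far span every $e_i$ with $i\notin R$.

At neuron $t$, let $R_t:=\{i\in R:D_{it}E_{it}=1\}$. Choose a union $U$ of cells that maximizes $|U\cap R_t|$ subject to $|U\cap R_t|\le\kappa$. Then
\begin{equation}\label{eq:either}
R_t\subseteq U\qquad\text{or}\qquad|U\cap R_t|>\kappa/2 .
\end{equation}
Indeed, suppose a cell $P$ outside $U$ meets $R_t$. Maximality gives $|U\cap R_t|+|P\cap R_t|>\kappa$. It also gives $|P\cap R_t|\le|U\cap R_t|$, because $P$ alone is feasible.

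Choose $b_t$ and $(A_{tl})_{l\in T_1}$ so that $b_t\one+\sum_lA_{tl}v_l=\one_U$. Then $u_{it}=D_{it}\one_U(i)$, and no other coordinate of $u_i$ changes. The columns of $J^\pi$ belonging to $w_t$ span the vectors
\[
\big(D_{it}E_{it}\one_U(i)\,x_i^T\xi\big)_i,\qquad \xi\in\R^d .
\]
On $R$, these vanish outside $U\cap R_t$. On $U\cap R_t$ they take arbitrary values, since at most $\kappa$ inputs are involved. We may therefore remove $U\cap R_t$ from $R$.

Suppose a sample $i$ is never removed. By (S2), $i\in R_t$ for at least $h$ neurons $t$. By \eqref{eq:either}, each of them removed more than $\kappa/2$ samples. That is more than $N$ samples in total, which is impossible. Hence $R$ ends empty and $J^\pi$ has rank $N$. \qed

\subsection{Proof of Lemma~\ref{lem:sep}}
\emph{Step 1: each sample has many active and many inactive neurons.} We count sign vectors, as in sign-invariant models of random linear inequalities \cite{may}. Fix a sample $i$ and a block $T$, and define
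\[
T^-:=\{t\in T:\phi_{it}=0\},\quad T^+:=T\setminus T^-,\quad F^-:=\{t\in T^-:p_{it}\le0\},\quad F^+:=\{t\in T^+:p_{it}>0\}.
\]
By sign invariance we may write $A=A^0\diag(\varepsilon)$, where $\varepsilon$ is a uniform sign vector independent of $(A^0,W)$. The sign $\varepsilon_t$ enters only the equation of neuron $t$. We claim that for either choice of $\pm$ and every $F\subseteq T^\pm$,
\begin{equation}\label{eq:signs}
\Pp(F^\pm=F\mid A^0,W)\le2^{-|H|},\qquad H:=T^\pm\setminus F .
\end{equation}
Fix the signs outside $H$. If $F^-=F$, then for $t\in H$ we have $\varepsilon_t((A^0)^Tz_i)_t>0$ and $z_{it}=|((A^0)^Tz_i)_t|$. If $F^+=F$, then for $t\in H$ we have $\varepsilon_t((A^0)^Tz_i)_t<0$ and $z_{it}=0$. In both cases $z_i$ is the unique solution of a modified system from Lemma~\ref{lem:forward} that does not involve $(\varepsilon_t)_{t\in H}$. The strict inequalities then determine these signs. This proves \eqref{eq:signs}.

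Since $|T^\pm|$ is binomial with parameters $|T|$ and $1/2$, summing over $F$ gives
\[
\E\,4^{-|F^\pm|}\le\E(3/4)^{|T^\pm|}=(7/8)^{|T|}.
\]
As $|T|\ge n/4$, Markov's inequality yields
\begin{equation}\label{eq:many}
\Pp(|F^\pm|\le n/80)\le\big(4^{1/20}\cdot7/8\big)^{|T|}\le e^{-|T|/16}\le e^{-n/64}.
\end{equation}

\emph{Step 2: the inactive neurons are conditionally independent.} From now on fix $A$, a block $T$ and a pair $i<j$. For $O\subseteq T$, let $z_i^O$ be the solution of the system in which the neurons of $O$ are clamped to zero. It depends only on $(w_t)_{t\notin O}$. Put $\tau_t:=-(A^Tz_i^O)_t$ and $O_i:=\{t\in T:p_{it}\le0\}$. By uniqueness of both equilibria, $O_i=O$ holds if and only if
\[
z_{it}^O>0\ \text{ for }t\in T\setminus O,\qquad\text{and}\qquad \tau_t\ge0,\ \ w_t^Tx_i\le\tau_t\ \text{ for }t\in O .
\]
In that case $z_i=z_i^O$. Consequently, given $O_i=O$ and $(w_t)_{t\notin O}$, the vectors $(w_t)_{t\in O}$ are independent, and $w_t$ is a standard Gaussian conditioned on $w_t^Tx_i\le\tau_t$.

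\emph{Step 3: one neuron.} Let $K:=72/(1-\gamma_0)$ and $s:=\norm{x_i-x_j}/2\in[\Delta/2,1]$. We claim that there is $c_1=c_1(\gamma_0)\in(0,1)$ such that, for a standard Gaussian $w$ and all $\tau\in[0,K]$,
\begin{equation}\label{eq:flip}
\Pp\big(w^Tx_i\le\tau,\ \ w^Tx_j>\tau+2Ks\big)\ge c_1\Delta .
\end{equation}
The pair $(w^Tx_i,w^Tx_j)$ has the law of $(\sqrt{1-s^2}\,\xi-s\zeta,\ \sqrt{1-s^2}\,\xi+s\zeta)$, with $\xi,\zeta$ independent standard normals. If $\xi\in[\tau,\tau+s]$, then $|\sqrt{1-s^2}\,\xi-\tau|\le(K+2)s$. If also $\zeta>3K+2$, both inequalities in \eqref{eq:flip} hold. So we can take $c_1=\frac12\varphi(K+1)\Pp(\zeta>3K+2)$, where $\varphi$ is the normal density.

\emph{Step 4: many neurons distinguish $i$ from $j$.} Let $c:=c_1/2000$ and $h:=\lfloor c\Delta n\rfloor\le n/1000$. We may assume $h\ge1$. Let $\mathcal G$ be the event that $\norm{W^Tx_i}\le2\sqrt n$ and $\norm{W^T(x_i-x_j)}\le4s\sqrt n$. It fails with probability at most $2e^{-n/2}$.

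Condition as in Step 2, with $|O|\ge n/80$. We use the grouping argument that Bousquet et al.\ \cite{bousquet} gave for stable compression schemes. Split $O$ in a fixed way into $2h$ groups, each of size at least $|O|/(4h)$. Suppose fewer than $h$ neurons of $T$ have $D_{it}\ne D_{jt}$. Then some union $H$ of $h$ groups contains no neuron that is active for $j$. There are at most $4^h$ such unions, and each has $|H|\ge n/320$.

Fix $H$ and condition further on $(w_t)_{t\in O\setminus H}$. This determines $\tau_t':=-(A^Tz_j^H)_t$. If all of $H$ is inactive for $j$, then $z_j=z_j^H$ and $w_t^Tx_j\le\tau_t'$ for all $t\in H$. If $\mathcal G$ also holds, Lemma~\ref{lem:forward} gives
\begin{equation}\label{eq:energy}
\sum_{t\in H}\tau_t^2\le\frac{4n}{(1-\gamma_0)^2},\qquad \sum_{t\in H}(\tau_t'-\tau_t)^2\le\frac{4n(2s)^2}{(1-\gamma_0)^2}.
\end{equation}
Whether \eqref{eq:energy} holds is determined by the conditioning. If it fails, the event ``$\mathcal G$ holds and all of $H$ is inactive for $j$'' is impossible. If it holds, at most $8n/72^2\le n/640$ neurons of $H$ have $\tau_t>K$ or $\tau_t'>\tau_t+2Ks$. At least $n/640$ neurons remain. By Step 2 and \eqref{eq:flip}, each of them independently violates $w_t^Tx_j\le\tau_t'$ with probability at least $c_1\Delta$. In either case the event has conditional probability at most $e^{-c_1\Delta n/640}$.

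Summing over $H$ and averaging over the conditioning, we get
\[
\Pp\big(\mathcal G,\ |O_i|\ge n/80,\ \#\{t\in T:D_{it}\ne D_{jt}\}<h\big)\le4^he^{-c_1\Delta n/640}\le e^{-c\Delta n}.
\]

\emph{Step 5: union bound.} For each sample, apply \eqref{eq:many} to $F^-\subseteq O_i$ in $T_1$ and $T_2$, and to $F^+$ in $T_3$. The last of these gives (S2). For each pair, apply Step 4 in $T_1$ and $T_2$ to get (S1). The total failure probability is at most
\[
3Ne^{-n/64}+\binom N2\big(2e^{-n/2}+2e^{-c\Delta n}\big)\le3N^2e^{-c\Delta n}. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:rate}}
Below, $c_1,c_2,\dots$ are positive absolute constants. Note that $\lambda_*\le1/2$, so $e^{-\ell}\le\delta/(2N)$. We call an event \emph{likely} if it fails with probability at most $\delta/16$ once $C$ is large enough. We use at most eight likely events.

Let $\psi_t:=\sigma(Xw_t)$ be the columns of $\Phi$. Put $\tilde\psi_t:=\psi_t1\{\norm{\psi_t}_\infty^2\le12\ell\}$ and $K:=\E\tilde\psi_t\tilde\psi_t^T$. By Cauchy--Schwarz,
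\[
\norm{\E\psi_t\psi_t^T-K}\le(\E\norm{\psi_t}^4)^{1/2}(Ne^{-6\ell})^{1/2}\le\sqrt3N^{3/2}e^{-3\ell}\le\lambda_*/2 .
\]
Hence $K\succeq(\lambda_*/2)I$.

\emph{Step 1: flattening the feature Gram matrix.} Put $\tau:=12N\ell+n\lambda_*$ and
\[
\Gamma:=\tau\,\Phi(\Phi^T\Phi+\tau I)^{-1}\Phi^T .
\]
Then $0\preceq\Gamma\preceq\Phi\Phi^T$ and $\norm\Gamma\le\tau$. The numbers $\Gamma_{ii}/\tau$ are ridge leverage scores \cite{alaoui}. By Cauchy--Schwarz, for every nonzero $\xi\in\R^n$,
\begin{equation}\label{eq:lev}
\Gamma_{ii}\ge\frac{\tau\,(\Phi\xi)_i^2}{\norm{\Phi\xi}^2+\tau\norm\xi^2}.
\end{equation}
Take $\lceil10\ell\rceil$ disjoint groups of $n':=\lfloor n/\lceil10\ell\rceil\rfloor$ neurons. Fix $i$ and a group, and let $\xi_t:=e_i^TK^{-1}\tilde\psi_t$ in the group and $\xi_t:=0$ elsewhere. In the group, $\E\xi_t\psi_t=e_i$ and $\E\xi_t^2=(K^{-1})_{ii}\le2/\lambda_*$. So $\E\Phi\xi=n'e_i$, each coordinate of $\Phi\xi$ has variance at most $24\ell n'/\lambda_*$, and
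\[
\E\big[\norm{\Phi\xi}^2+\tau\norm\xi^2\big]\le n'^2+\frac{24N\ell n'}{\lambda_*}+\frac{2\tau n'}{\lambda_*}\le\frac{4\tau n'}{\lambda_*}.
\]
Since $n'\ge384\ell/\lambda_*$, the inequalities of Chebyshev and Markov show that, with probability at least $1/2$, both $(\Phi\xi)_i\ge n'/2$ and the denominator in \eqref{eq:lev} is at most $16\tau n'/\lambda_*$. The groups are independent, and $N2^{-10\ell}\le\delta/16$. So it is likely that
\[
\min_i\Gamma_{ii}\ge n'\lambda_*/64\ge c_1n\lambda_*/\ell .
\]

\emph{Step 2: covariance of the gates.} The following three events are likely. First, $\norm{W^Tx_i}\le2\sqrt n$ for all $i$. Second, every $\phi_i$ has at least $n/4$ zero coordinates. Third, the Gram matrix of every pair $\phi_i,\phi_j$ is at least $(n\lambda_*/4)I$; this follows from the matrix Chernoff bound applied to two coordinates of the $\tilde\psi_t$. On these events $\norm{\phi_i}\ge1$, and the matrix $\Theta_{ij}:=\phi_i^T\phi_j/(\norm{\phi_i}\norm{\phi_j})$ satisfies $|\Theta_{ij}|\le1-\lambda_*/16$ for $i\ne j$.

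For a standard Gaussian $g$, Sheppard's formula gives the covariance of $(1\{g^T\phi_i>0\})_i$ as
\[
\Sigma=\frac1{2\pi}(\arcsin\Theta_{ij})_{ij}=\sum_{k\text{ odd}}a_k\Theta^{\odot k},\qquad a_k\ge c_2k^{-3/2}.
\]
We bound it by the known Hadamard-power argument (see \cite{oymak20,becchetti}). Every $\Theta^{\odot k}$ is positive semidefinite. For $k\ge16\ell/\lambda_*$ its off-diagonal entries are at most $e^{-\ell}\le1/(2N)$ in absolute value, so $\Theta^{\odot k}\succeq I/2$. Summing over these $k$ gives $\Sigma\succeq c_3(\lambda_*/\ell)^{1/2}I$.

\emph{Step 3: an idealized Jacobian.} Fix $W$ in the events above, and let $g_t$ be the columns of $G$. Define $\chi_t(i):=1$ if $\phi_{it}>0$, and $\chi_t(i):=1\{g_t^T\phi_i>0\}$ otherwise. The matrices $Y_t:=\diag(\chi_t)\Gamma\diag(\chi_t)$ are independent, and $0\preceq Y_t\preceq\tau I$. With $P_t:=\diag((1\{\phi_{it}=0\})_i)$, we have
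\[
\E\chi_t\chi_t^T\succeq\operatorname{Cov}(\chi_t)=P_t\Sigma P_t\succeq\lambda_{\min}(\Sigma)P_t .
\]
The Schur product theorem then gives
\[
\sum_t\E Y_t\succeq\lambda_{\min}(\Sigma)\sum_t\Gamma\odot P_t\succeq\omega I,\qquad \omega:=c_4n^2(\lambda_*/\ell)^{3/2}.
\]
The assumption on $n$ makes $\omega/\tau$ at least an arbitrarily large multiple of $\ell$, and $\omega\ge1$. By the matrix Chernoff bound, it is likely that
\begin{equation}\label{eq:ideal}
\sum_t\diag(\chi_t)\Phi\Phi^T\diag(\chi_t)\succeq\sum_tY_t\succeq(\omega/2)I .
\end{equation}

\emph{Step 4: the true Jacobian.} It is likely that $\norm G\le3\sqrt n$ and $\norm W\le\sqrt d+2\sqrt n$. Let $\epsilon:=\delta/(8Nn)$, so that $144\rho n^{3/2}\le\epsilon$. A centered normal variable of variance at least one lies in $(-\epsilon,\epsilon)$ with probability at most $\epsilon$. So, outside a further event of probability $\delta/4$, all $|w_t^Tx_i|$ and $|g_t^T\phi_i|$ are at least $\epsilon$. The total failure probability is now less than $\delta$.

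We have $\norm A\le3/4$, hence $\norm{z_i}\le8\sqrt n$ and $\norm{u_i}\le4\sqrt n$. Put $\zeta_i:=\phi_i+\rho G^Tz_i$. The equation $z_i=\sigma(z_i/2+\zeta_i)$ gives $z_i=2\sigma(\zeta_i)$ and $p_i=\sigma(\zeta_i)+\zeta_i$. Thus $p_{it}$ has the sign of $\zeta_{it}$, and $|p_{it}|\ge|\zeta_{it}|$. Moreover,
\[
\norm{\zeta_i-\phi_i}\le24\rho n,\qquad \norm{z_i-2\phi_i}\le48\rho n,\qquad \norm{G^T(z_i-2\phi_i)}\le\epsilon .
\]
If $\phi_{it}>0$, then $\zeta_{it}\ge\epsilon/2$. If $\phi_{it}=0$, then $\zeta_{it}/\rho$ is within $\epsilon$ of $2g_t^T\phi_i$. Therefore $D_{it}=\chi_t(i)$ for all $i,t$, and $\bar\mu\ge\rho\epsilon$.

By \eqref{eq:frozen}, $u_i=2D_i\one+2\rho D_iGu_i$, so $\norm{u_i-2D_i\one}\le24\rho n$. It follows that
\[
\norm{z_iu_i^T-4\phi_i(D_i\one)^T}_F\le288\rho n^{3/2}\le2\epsilon .
\]
The left side of \eqref{eq:ideal} is the Gram matrix of the $N$ matrices $\phi_i(D_i\one)^T$. Using only the columns of $\bar J$ that belong to $A$, we conclude that
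\[
\bar\alpha\ge4\sqrt{\omega/2}-2\epsilon\sqrt N\ge\sqrt\omega\ge1 .
\]
Also, \eqref{eq:jac} gives $\norm{\bar J}^2\le1104Nn^2$.

Finally, with $\gamma_0=3/4$ we have $M=O(\sqrt N(n+d))$ and $\min\{\bar\alpha,\bar\mu,1\}\ge\rho\epsilon=\delta^2/(9600N^2n^{7/2})$. The stated $\beta$ and $\eta$ therefore satisfy the hypotheses of Lemma~\ref{lem:mirror}, and $\eta\beta^2\bar\alpha^2/4\ge c'(\lambda_*/\ell)^{3/2}/N$. \qed

\end{document}
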